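# Two Utility Limits Make Fisher Markets with Gross Substitutes and Inferior Goods PPAD-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devanur, Jain, Mai, Vazirani and Yazdanbod extended the Arrow–Hurwicz theorem to linear Fisher markets with earning limits (model $\mathcal M_1$) or utility limits (model $\mathcal M_2$). They conjectured that the extension holds under weak gross substitutability (WGS). We take WGS in its fixed-budget sense, which permits inferior goods, and show the following.

- In $\mathcal M_2$ with WGS utilities, computing an $\varepsilon$-equilibrium, with $\varepsilon$ given in binary, is PPAD-hard when only two buyers have limits. On the explicit class of markets that we use, the problem is PPAD-complete with two limits and solvable in polynomial time with one.
- When the number of limits is unrestricted, hardness holds for a constant $\varepsilon$, and the equilibrium prices can form exponentially many connected components.
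- For positive prices and unique optimal bundles, the conjecture holds in $\mathcal M_2$ if goods are normal, and in $\mathcal M_1$ if demands are homothetic. Every non-homothetic demand gives a counterexample in $\mathcal M_1$.

## 1 Introduction

Weak gross substitutability is the classical condition under which market equilibria are well behaved. In an exchange market, the Arrow–Hurwicz theorem [1] turns it into a separation oracle for equilibrium prices, and this leads to polynomial time algorithms [7].

Devanur, Jain, Mai, Vazirani and Yazdanbod [10] studied two generalizations of Fisher's model. In $\mathcal M_1$ a seller stops selling once he has earned enough. In $\mathcal M_2$ a buyer stops buying once she has enough utility. For linear utilities they proved an Arrow–Hurwicz theorem in each model and derived ellipsoid algorithms. They closed with the conjecture that these theorems extend to WGS utilities.

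We show that for $\mathcal M_2$ the conjecture fails in a strong sense. We construct markets in which every buyer has a WGS utility, only two buyers have limits, and computing an equilibrium to exponentially small error is PPAD-hard (Theorem 5). For the same class of utilities, markets with one limit can be solved in polynomial time (Theorem 10). With many limits, hardness holds at constant accuracy (Theorem 7). The equilibrium prices can also be disconnected, which unconditionally rules out a convex program that captures them all (Corollary 8).

The cause is that a buyer at her limit minimizes cost, and so follows her compensated demand. Two inferior goods can be gross substitutes and yet be complements under compensated demand. We find one family of WGS utilities that plays two roles. Without a limit, a buyer passes money from one good to others, and such buyers can evaluate a circuit. With a limit, she becomes an amplifier of arbitrarily high gain. Two amplifiers close the loop of a two-dimensional Brouwer problem.

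We then determine what survives of the conjecture, for positive prices and unique optimal bundles. It holds in $\mathcal M_2$ when goods are normal (Theorem 12), so our counterexamples need inferior goods. In $\mathcal M_1$ normality does not suffice, and the dividing line is homotheticity (Theorem 14).

Earlier negative results use other features of the market. Fisher markets with separable piecewise-linear concave utilities are PPAD-hard [4, 18], and so are markets with a separate satiation point for each buyer and good [2]. These utilities violate WGS, as do the non-monotone families of Chen, Paparas and Yannakakis [3]. Garg, Hoefer and Mehlhorn [13] showed that linear markets with *both* kinds of limits can have non-convex equilibrium sets. Under their money-clearing condition, however, the problem has an FPTAS and lies in PPAD ∩ PLS.

On the positive side, the convex programs of [10] appear in [8]. Garg, Husić and Végh [14] gave an auction algorithm for WGS markets with earning limits, using a definition of WGS that includes normality. We keep the two assumptions separate, as do Cheung, Cole and Tao [5]. We know of no earlier PPAD-hardness result for $\mathcal M_2$ with WGS utilities.

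## 2 Models

There is a set $A$ of $n$ divisible goods and a set $B$ of buyers. Good $j$ has supply $b_j>0$; a change of units makes every supply 1. All prices are strictly positive.

A buyer has a budget $m$ and a continuous nondecreasing utility $f:\mathbb R_+^n\to\mathbb R_+$. We assume that $f$ is *regular*: for all $p$ and $m$ there is a unique optimal bundle $x(p,m)$, and it costs exactly $m$. Then $x$ is continuous. The utility is

- *WGS* if $x_j(p,m)\le x_j(q,m)$ whenever $p\le q$ and $p_j=q_j$;
- *normal* if $x(p,m)$ is nondecreasing in $m$;
- *homothetic* if $x(p,tm)=t\,x(p,m)$ for all $t>0$.

In $\mathcal M_1$, seller $j$ has an earning limit $c_j$ and offers $\min\{b_j,c_j/p_j\}$ units.

In $\mathcal M_2$, the whole supply is offered and a buyer may have a utility limit $d>f(0)$. If she can afford utility $d$, she buys a cheapest bundle that provides it. Let
$$e(p)=\min\{p\cdot x: f(x)\ge d\},$$
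with $e=\infty$ if there is no limit or it cannot be attained. When $e$ is finite, the bundle $x(p,e(p))$ has utility exactly $d$, since otherwise it could be scaled down. Hence it is the unique cheapest bundle, and her demand is
$$\hat x(p)=x\big(p,\min\{m,e(p)\}\big).$$

Let $Z(p)$ be total demand minus offered supply. Prices $p$ are an *equilibrium* if $Z(p)=0$. In $\mathcal M_2$ they are an *$\varepsilon$-equilibrium* if $|Z_j(p)|\le\varepsilon b_j$ for all $j$. A market has the *Arrow–Hurwicz property* if
$$Z(q)\cdot(p-q)>0\quad\text{for every equilibrium } p \text{ and non-equilibrium } q. \tag{AH}$$
This is the inequality considered in [10]. It forces the equilibrium prices to form a convex set, since it cannot hold for two equilibria on opposite sides of $q$.

We will use the following standard consequence of WGS (see, e.g., [5]). For a demand function $x$, write $s_j(p)=p_jx_j(p)$ and $s_U=\sum_{j\in U}s_j$.

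**Lemma 1.** *Let $x$ be a WGS demand function with constant total spending, and let $U=\{j:p_j>q_j\}$. Then $s_U(p)\le s_U(q)$. If equality holds, then $s_j(p)\le s_j(q)$ whenever $p_j=q_j$.*

*Proof.* Let $o=\min\{p,q\}$ coordinatewise. WGS gives $s_j(o)\le s_j(p)$ for $j\notin U$, and $s_j(o)\le s_j(q)$ whenever $p_j\ge q_j$. Since total spending is constant, $s_U(p)\le s_U(o)\le s_U(q)$. Equality forces $s_j(o)=s_j(p)$ for all $j\notin U$, which gives the second claim. ∎

## 3 Switch utilities

Write $\langle t\rangle=\min\{1,\max\{0,t\}\}$. For $0<\delta\le 1/4$, put $\kappa=(1+\delta)/(1-\delta)$ and
$$g(y)=\begin{cases}\big(1+(1-y)/\kappa\big)^{\kappa}&0\le y\le1,\\ 1/y& y\ge1.\end{cases}$$
This function is decreasing, strictly convex and continuously differentiable. We have $-g'(1)=1$ and $-g'(0)=(1+1/\kappa)^{\kappa-1}\le \exp(2\delta)\le1+3\delta$. Therefore, on $[0,1]$,
$$1\le -g'(y)\le1+3\delta,\qquad 2-y\le g(y)\le2-y+3\delta. \tag{1}$$

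A *switch utility* is specified by $\delta$, a *scale* $\beta>0$, a *trigger* good $k$, and *weights* $\gamma_j\ge0$ on the other goods that sum to 1. It is
$$f(x)=\frac{\Gamma(x)}{g(x_k/\beta)},\qquad \Gamma(x)=\prod_{j:\gamma_j>0}(x_j/\gamma_j)^{\gamma_j}.$$
Its form is modelled on Liebhafsky's example of an inferior good [15].

These preferences are convex, and have a concave representation where $f>0$. Indeed, $G=g^{1/\kappa}$ is convex and $\Gamma$ is concave. For $\lambda=1/(\kappa-1)$, it follows that $-f^{-\lambda}=-G^{\lambda+1}/\Gamma^{\lambda}$ is concave.

Define the price index $\pi=\prod_jp_j^{\gamma_j}$. The unique best way to spend an amount $z$ on the weighted goods puts $\gamma_jz$ on good $j$, and it yields $\Gamma=z/\pi$.

### 3.1 Demand without a limit

**Lemma 2.** *A buyer with a switch utility and budget $m$ spends $\frac m2(1-\sigma)$ on her trigger $k$ and $\gamma_j\frac m2(1+\sigma)$ on each other good $j$, where*
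$$\sigma=\Big\langle\frac{2\beta p_k/m-1}{\delta}\Big\rangle .$$
*In particular, switch utilities are regular and WGS.*

*Proof.* Put $y=x_k/\beta$ and $t=2\beta p_k/m$. She maximizes $(2-ty)/g(y)$ over $0\le y\le 2/t$, and spends $\frac m2ty$ on $k$. The derivative has the sign of $\psi(y)-t$, where
$$\psi(y)=\frac{-2g'(y)}{g(y)-yg'(y)}=\begin{cases}(1+\delta)/(1+\delta y)&y\le1,\\ 1/y&y\ge1.\end{cases}$$
Since $\psi$ is strictly decreasing, the optimum is unique. It has $ty=1$ if $t\le1$, and $ty=1-(t-1)/\delta$ if $1\le t\le1+\delta$, and $y=0$ if $t\ge1+\delta$. This proves the formula.

The demand for $k$ depends on no price but $p_k$. The demand for $j\ne k$ depends only on $p_j$ and $p_k$, and is nondecreasing in $p_k$. So WGS holds. ∎

A *relay* is a buyer with a switch utility, budget $2\beta$ and no limit. Her *signal* is $\sigma=\langle(p_k-1)/\delta\rangle$. Note that
$$\sigma>0\ \Rightarrow\ p_k>1,\qquad \sigma<1\ \Rightarrow\ p_k<1+\delta. \tag{2}$$

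### 3.2 Demand with a limit

A *lever* is a buyer with a switch utility, budget $4\beta$ and utility limit $\beta$.

**Lemma 3.** *Suppose $\pi\le4/3$. A lever spends $\beta p_ky$ on her trigger and $\gamma_j\beta\pi g(y)$ on each other good $j$, where*

1. *$y=\sqrt{\pi/p_k}\ge1$ if $p_k\le\pi$, and $y<1$ otherwise;*
2. *$y=0$ if $p_k\ge(1+3\delta)\pi$.*

*Proof.* Reaching utility $\beta$ with $x_k=\beta y$ costs $\beta(\pi g(y)+p_ky)$. At $y=0$ this is less than $4\beta$, so she reaches her limit. She chooses the minimizer of this strictly convex cost. Both claims follow from (1) and the sign of $\pi g'(y)+p_k$. ∎

### 3.3 Switch markets

A *fixed buyer* of good $j$ has utility $x_j$, a positive budget and no limit. In a *switch market*, every good has a fixed buyer, and all other buyers have switch utilities, with or without limits. All parameters are rationals in binary. Every utility in a switch market is WGS.

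**Lemma 4.** *Every switch market has an equilibrium. Finding an $\varepsilon$-equilibrium, with $\varepsilon$ in binary, is in PPAD.*

*Proof.* Let $\Phi_j(p)$ be the money spent on $j$, divided by $b_j$. Because of the fixed buyers, $\Phi$ takes values in a box $[1/K,K]^n$ with $K=2^{\mathrm{poly}}$.

By Lemma 2, a buyer's spending is a continuous piecewise-linear function of prices and budget, with slopes at most $2^{\mathrm{poly}}$. For a limit $d$ we have $e(p)=\min_{y\ge0}(d\pi g(y)+\beta p_ky)$. This function is nondecreasing, homogeneous of degree one, and at most $3dK$ on the box. Hence it is $2^{\mathrm{poly}}$-Lipschitz there. One-dimensional convex minimization evaluates it in time polynomial in the input size and the number of bits required.

So $\Phi$ is a $2^{\mathrm{poly}}$-Lipschitz self-map of the box that can be evaluated to any precision in polynomial time. It has a fixed point, and finding $p$ with $\|\Phi(p)-p\|_\infty\le\varepsilon/K$ is in PPAD [12, 17]. Such a $p$ is an $\varepsilon$-equilibrium. ∎

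## 4 Hardness of market $\mathcal M_2$

In both reductions we write the money spent on good $j$ as $b_j+R_j$. If $p$ is an $\varepsilon$-equilibrium with $\varepsilon\le 1/4$ and $R_j\le b_j/2$, then $p_j\le2$, and therefore
$$|b_j(p_j-1)-R_j|\le2\varepsilon b_j. \tag{3}$$

### 4.1 Two buyers have utility limits

We use the following theorem of Mehta [16, Theorem 14]. Given a map $F:[0,1]^2\to[0,1]^2$ as a circuit with rational constants and gates for $\max$, $+$ and multiplication by a rational constant, it is PPAD-hard to find a fixed point of $F$.

**Theorem 5.** *Finding an $\varepsilon$-equilibrium, with $\varepsilon$ in binary, is PPAD-complete for switch markets in which exactly two buyers have utility limits.*

*Proof.* Membership is Lemma 4. For hardness, let $F$ be as above.

*Preparing the circuit.* As in [12], it suffices to find a rational $\xi\in[0,1]^2$ with $\|F(\xi)-\xi\|_\infty\le\eta$, for a suitable $\eta=2^{-\mathrm{poly}}$. Indeed, fixing the winning argument of each max gate at $\xi$ gives a polytope on which $F$ is affine. Minimizing $\|F(x)-x\|_\infty$ over it is a linear program of polynomial size. Its value is either zero or greater than $\eta$, so solving it gives an exact fixed point.

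Let $H=2^{\mathrm{poly}}$ bound the difference between any two gate values. Since $\max\{a,a'\}=a'+H\langle(a-a')/H\rangle$, every gate value is an affine function of $\xi$ and of earlier brackets.

With each bracket $\langle\ell\rangle$, also compute its complement $\langle1-\ell\rangle=1-\langle\ell\rangle$. A term $-w\tau$ with $w>0$ can then be rewritten as $w(1-\tau)-w$. This standard dual-rail conversion gives values
$$\tau_1=\xi_1,\quad\tau_2=\xi_2,\quad\tau_3=1-\xi_1,\quad\tau_4=1-\xi_2,\qquad \tau_v=\langle\ell_v(\tau)\rangle\quad(5\le v\le N),$$
and two outputs $\ell_{N+i}(\tau)=F_i(\xi)-\xi_i$, for $i=1,2$. Here
$$\ell_v(\tau)=\theta_v+\sum_{u<v,\ u\le N}w_{vu}\tau_u,\qquad w_{vu}\ge0,$$
and all coefficients have polynomial size. Choose an integer $W\ge2$ of polynomial size with $|\theta_v|+\sum_uw_{vu}\le W$ for all $v$.

*The market.* Put $\beta_v=1$ for $v\le4$ and $\beta_v=(2W)^{4-v}$ for $v\ge5$. Set
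$$\alpha=\eta\beta_{N+2}/1000,\qquad S=1/\alpha,\qquad \delta=\varepsilon=\alpha^4 .$$
The goods are $0,1,\dots,N+2$, each with supply $S$. The buyers are as follows.

- For $1\le u\le N$, relay $u$ has trigger $u$ and scale $\beta_u$. She has weight $w_{vu}\beta_v/\beta_u$ on each good $v>\max\{u,4\}$. These weights sum to at most $W/(2W-1)\le1$, and the remaining weight is on good 0.
- For $i=1,2$, lever $i$ has trigger $i$ and scale 1. She has weight $1-\alpha$ on good $i+2$ and weight $\alpha$ on good $N+i$.
- The fixed buyer of good 0 has budget $S$. Those of goods 1 and 2 have $S-1$, and those of goods 3 and 4 have $S-2$. For $5\le v\le N$ the budget is $S+\beta_v(\theta_v-\sum_uw_{vu}-1)$. For $v>N$ it is $S+\beta_v(\theta_v-\sum_uw_{vu})$.

The market has polynomial size, and only the levers have limits. Let $p$ be a rational $\varepsilon$-equilibrium, let $\sigma_u$ be the signal of relay $u$, and set $\xi=(\sigma_1,\sigma_2)$. We show that $\|F(\xi)-\xi\|_\infty\le\eta$.

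*All prices are near 1.* The relays and levers have total budget at most 17, and each fixed budget is within 2 of $S$. So $|R_j|\le19$, and (3) gives
$$|S(p_j-1)-R_j|\le2\alpha^3,\qquad |p_j-1|\le20\alpha. \tag{4}$$
The price index $\pi_i$ of lever $i$ is then also within $20\alpha$ of 1, so Lemma 3 applies. Let $y_i$ be her choice and put $z_i=\pi_ig(y_i)\le4$. Adding up the payments gives, for $i=1,2$ and $5\le v\le N$,
$$\begin{aligned}R_i&=p_iy_i-\sigma_i, & R_{i+2}&=(1-\alpha)z_i-1-\sigma_{i+2},\\ R_v&=\beta_v\big(\ell_v(\sigma)-\sigma_v\big), & R_{N+i}&=\beta_{N+i}\,\ell_{N+i}(\sigma)+\alpha z_i.\end{aligned}$$

*The relays evaluate the circuit.* For each $1\le v\le N$, these equations have the form $R_v=\beta_v(I_v-\sigma_v)$ for a number $I_v$. By (2) and (4), $\sigma_v>0$ implies $R_v\ge-2\alpha^3$, and $\sigma_v<1$ implies $R_v\le3\alpha^3$. Since $\beta_v\ge1000\alpha$, we obtain
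$$|\sigma_v-\langle I_v\rangle|\le\alpha. \tag{5}$$

Let $\bar y_i=\min\{y_i,1\}$. Lemma 3 and (4) give $y_i\le1+21\alpha$. Hence $|p_iy_i-\bar y_i|\le42\alpha$, and (1) gives $|g(y_i)-(2-\bar y_i)|\le21\alpha$. Since $g\le3$ and $|(1-\alpha)\pi_i-1|\le21\alpha$, it follows that $|(1-\alpha)z_i-(2-\bar y_i)|\le84\alpha$. Now (5) yields
$$|\xi_i-\bar y_i|\le43\alpha,\qquad |\sigma_{i+2}-(1-\xi_i)|\le128\alpha. \tag{6}$$

Let $\tau$ be the exact values on input $\xi$. We claim that $|\sigma_v-\tau_v|\le128\alpha/\beta_v$ for all $v\le N$. For $v\le4$ this follows from (6) and the choice of $\xi$. For $5\le v\le N+2$, the claim for smaller indices gives
$$|\ell_v(\sigma)-\ell_v(\tau)|\le128\alpha W/\beta_{v-1}=64\alpha/\beta_v .$$
For $v\le N$, this and (5) complete the induction. For $v=N+i$, this and (4) give
$$\big|S(p_{N+i}-1)-\beta_{N+i}\big(F_i(\xi)-\xi_i\big)\big|\le70\alpha. \tag{7}$$

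*The levers close the loop.* Recall that $\pi_i=p_{N+i}^{\alpha}\,p_{i+2}^{1-\alpha}$ and $\eta\ge\beta_{N+i}\eta\ge1000\alpha$.

Suppose $F_i(\xi)-\xi_i>\eta$. Then (7) gives $p_{N+i}\ge1+\alpha^2$. Since $F_i\le1$, we have $\xi_i<1-1000\alpha$. So $\sigma_i<1$, and $\sigma_{i+2}>0$ by (6). By (2), $p_i<1+\delta$ and $p_{i+2}>1$. Thus
$$\pi_i\ge(1+\alpha^2)^\alpha\ge1+\alpha^3/2>p_i .$$
Lemma 3 gives $\bar y_i=1$, contradicting (6).

Suppose $F_i(\xi)-\xi_i<-\eta$. Then $p_{N+i}\le1-\alpha^2$. Since $F_i\ge0$, we have $\xi_i>1000\alpha$. So $\sigma_i>0$ and $\sigma_{i+2}<1$, which give $p_i>1$ and $p_{i+2}<1+\delta$. Thus
$$(1+3\delta)\pi_i\le(1+3\delta)(1-\alpha^3)(1+\delta)<1<p_i .$$
Lemma 3 gives $\bar y_i=0$, again contradicting (6). ∎

### 4.2 Many buyers have utility limits

If every relay has her own lever, all parameters can be absolute constants. Consider a simple directed graph with in- and out-degrees at most 2, and a threshold $\theta_v\in\{1/4,3/4\}$ at each vertex. Set $\delta=\varepsilon=10^{-8}$.

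For each vertex $v$, create goods $\mathrm{in}_v$ and $\mathrm{out}_v$ with supply $1000$, and a reservoir good $\mathrm{res}_v$ with supply $10^{10}$. Add the following buyers.

- A relay of scale 1 has trigger $\mathrm{out}_v$. She has weight $1/2$ on $\mathrm{in}_w$ for each arc $v\to w$, and any remaining weight on $\mathrm{res}_v$.
- A lever of scale 10 has trigger $\mathrm{res}_v$, weight $1/10$ on $\mathrm{in}_v$, and weight $9/10$ on $\mathrm{out}_v$.
- The fixed buyers of $\mathrm{in}_v$, $\mathrm{out}_v$ and $\mathrm{res}_v$ have budgets $998.5-(\theta_v+\mathrm{indeg}(v))/2$, $986$ and $10^{10}$, respectively.

Let $\sigma_v$ be the signal of the relay at $v$, and let $I_v=\sum_{u\to v}\sigma_u$.

**Lemma 6.** *In every $\varepsilon$-equilibrium, $I_v\ge\theta_v+1/4$ implies $\sigma_v=0$, and $I_v\le\theta_v-1/4$ implies $\sigma_v=1$.*

*Proof.* We drop the index $v$. The budgets give $|R_j|\le44$. By (3), the numbers $p_{\rm in}$, $p_{\rm out}$ and $\pi=p_{\rm in}^{0.1}p_{\rm out}^{0.9}$ lie in $[0.95,1.05]$, and $|p_{\rm res}-1|\le3\cdot10^{-8}$. So Lemma 3 applies to the lever. With $z=\pi g(y)$,
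$$R_{\rm in}=(z-1.5)+(I-\theta)/2,\qquad R_{\rm out}=9(z-1.5)+0.5-\sigma .$$

Suppose $I\ge\theta+1/4$ and $\sigma>0$. Then $p_{\rm out}>1$, so $R_{\rm out}\ge-2\cdot10^{-5}$ and $z\ge1.44$. Hence $R_{\rm in}\ge0.065$ and $p_{\rm in}\ge1+6\cdot10^{-5}$. It follows that $\pi\ge1+5\cdot10^{-6}>p_{\rm res}$. Lemma 3 gives $y\ge1$, so $z\le\pi\le1.05$, a contradiction.

Suppose $I\le\theta-1/4$ and $\sigma<1$. Then $p_{\rm out}<1+\delta$, so $R_{\rm out}\le3\cdot10^{-5}$ and $z\le1.56$. Hence $R_{\rm in}\le-0.065$ and $p_{\rm in}\le1-6\cdot10^{-5}$. It follows that $(1+3\delta)\pi\le1-5\cdot10^{-6}<p_{\rm res}$. Lemma 3 gives $y=0$, so $z\ge2\pi\ge1.9$, a contradiction. ∎

The Pure-Circuit problem asks for values in $\{0,1,\bot\}$ at the nodes of a cyclic circuit, in which each node is the output of exactly one gate. The gates impose these constraints.

- A NOT or NOR gate outputs 1 if all its inputs are 0, and outputs 0 if some input is 1.
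- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both copy the input if it lies in $\{0,1\}$.

Deligkas, Fearnley, Hollender and Melissourgos [9, Corollary 2.3] proved this problem PPAD-complete even when each node is the input of exactly one gate.

**Theorem 7.** *Finding a $10^{-8}$-equilibrium of a switch market is PPAD-complete. This holds even if each buyer wants at most three goods, and all utilities (up to renaming goods), budgets, limits and supplies come from a fixed finite list.*

*Proof.* Make each node a vertex. For a NOT or NOR gate, draw arcs from the inputs to the output, and give the output threshold $1/4$. For a PURIFY gate with input $u$ and outputs $v,w$, add a vertex $u'$ and arcs $u\to u'$, $u'\to v$ and $u'\to w$. Set $\theta_{u'}=\theta_v=1/4$ and $\theta_w=3/4$.

Read signals in $(0,1)$ as $\bot$. By Lemma 6, the NOT and NOR gates are satisfied, and a PURIFY gate copies an input in $\{0,1\}$. Moreover, $\sigma_{u'}\ge1/2$ implies $\sigma_v=0$, and $\sigma_{u'}\le1/2$ implies $\sigma_w=1$. So every gate is satisfied. ∎

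**Corollary 8.** *For every $k\ge1$ there is a switch market with $6k$ goods and $2k$ limits whose equilibrium prices have at least $2^k$ connected components. In particular, (AH) fails, and the equilibrium prices are not a continuous image of any convex set.*

*Proof.* It suffices to treat $k=1$ and take disjoint copies. Use a directed 2-cycle on $u,v$ with both thresholds $1/4$. By Lemma 6, $\sigma_u\ge1/2$ implies $\sigma_v=0$ and then $\sigma_u=1$. So no equilibrium has $\sigma_u\in[1/2,1)$.

Freeze the relays' payments for $\mathrm{in}_u$ and $\mathrm{in}_v$ at the values corresponding to $(\sigma_u,\sigma_v)=(1,0)$. The map $\Phi$ of Lemma 4, so modified, still has a fixed point. The proof of Lemma 6 applies there with $I_u=0$ and $I_v=1$, and gives signals $(1,0)$. The frozen payments are therefore the true ones, and this point is an equilibrium.

By symmetry there is also an equilibrium with $\sigma_u=0$. Since $\sigma_u$ is continuous in the prices, the two lie in different components. ∎

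## 5 Polynomial time computation with one utility limit

We first solve markets without limits, by a monotone procedure of the kind used for clearing financial networks [11].

**Lemma 9.** *An exact equilibrium of a switch market without limits can be computed in polynomial time.*

*Proof.* Let $k_i$ be the trigger of switch buyer $i$. By Lemma 2, the equilibrium conditions are $L(p)=C$, where $C>0$ is a constant vector and
$$L_j(p)=b_jp_j+\sum_{i:k_i=j}\frac{m_i}2\sigma_i-\sum_i\gamma_{ij}\frac{m_i}2\sigma_i .$$
Each $\sigma_i$ is a nondecreasing piecewise-linear function of one price, with two breakpoints. The breakpoints cut the orthant into boxes on which $L$ is affine. On each box, the Jacobian $J$ has nonpositive off-diagonal entries and positive column sums. Hence $J^{-1}$ exists and is nonnegative.

Follow the solution of $L(p)=tC$ from $p=0$ at $t=0$. In the box immediately above the current point, move in direction $J^{-1}C\ge0$ until a price reaches a breakpoint or $t=1$. Prices never fall, so there are at most $2|B|+1$ steps. Each endpoint solves a linear system determined by the input, the box and the stopping event, so all numbers have polynomial size. ∎

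**Theorem 10.** *In a switch market with at most one utility limit, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Let buyer 1 have the limit. For $\mu\in[0,m_1]$, remove her limit and give her budget $\mu$. Let $D^\mu_j(p)$ be the money then spent on $j$, minus $b_jp_j$. Applying Lemma 1 to $\{j:p_j>q_j\}$ and to $\{j:q_j>p_j\}$ gives
$$\sum_jb_j|p_j-q_j|\le\|D^\mu(p)-D^\mu(q)\|_1 .$$
So the equilibrium $p(\mu)$ is unique. Take $p=p(\mu)$ and $q=p(\mu')$. The right side is then the change in buyer 1's spending at $q$ when her budget moves from $\mu'$ to $\mu$. By the bounds in the proof of Lemma 4, both $p(\mu)$ and
$$\varphi(\mu)=\min\{m_1,e_1(p(\mu))\}-\mu$$
are $2^{\mathrm{poly}}$-Lipschitz. Also $\varphi(0)\ge0\ge\varphi(m_1)$.

Fix $\zeta>0$ and bisect on $\mu$, using Lemma 9 to estimate $\varphi$ within $\zeta$. Stop when the estimate has absolute value at most $2\zeta$; until then its sign is correct. After $\mathrm{poly}+O(\log(1/\zeta))$ steps we have $|\varphi(\mu)|\le3\zeta$.

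At $p(\mu)$, buyer 1's true spending differs by at most $2^{\mathrm{poly}}\zeta$ from the spending that clears the market. Each $b_jp_j(\mu)$ is at least a fixed buyer's budget. So $\zeta=\varepsilon2^{-\mathrm{poly}}$ suffices. ∎

## 6 The Arrow–Hurwicz theorem for WGS utilities

### 6.1 Market $\mathcal M_2$: Normal goods

We begin with a law of demand for buyers without limits. We make no claim of novelty for it; closely related spending inequalities are used in [5].

**Lemma 11.** *Let $x$ be a WGS demand function with constant total spending, such that $x(tp)\le x(p)$ for all $p$ and all $t\ge1$. Then $(p-q)\cdot(x(p)-x(q))\le0$. Equality requires $p_j=q_j$ for every good bought at $p$ or at $q$.*

*Proof.* Let $r_j=p_j/q_j$, $U_t=\{j:r_j>t\}$ and $V_t=\{j:r_j<t\}$. For $t\ge1$, Lemma 1 gives $s_{U_t}(p)\le s_{U_t}(tq)\le t\,s_{U_t}(q)$. Exchanging $p$ and $q$ gives $s_{V_t}(q)\le s_{V_t}(p)/t$ for $t\le1$. Therefore
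$$\begin{aligned}(p-q)\cdot x(q)&=\int_1^\infty s_{U_t}(q)\,dt-\int_0^1s_{V_t}(q)\,dt\\&\ge\sum_js_j(p)\ln r_j\ \ge\ \sum_js_j(p)\Big(1-\frac1{r_j}\Big)=(p-q)\cdot x(p).\end{aligned}$$
Equality requires $r_j=1$ whenever $s_j(p)>0$, and by symmetry whenever $s_j(q)>0$. ∎

**Theorem 12.** *Every market in $\mathcal M_2$ with regular, normal, WGS utilities satisfies (AH) at positive prices.*

*Proof.* We show that each buyer satisfies $(p-q)\cdot(\hat x(p)-\hat x(q))\le0$ for all $p,q$, with equality only if $\hat x(p)=\hat x(q)$. Summing over buyers then gives (AH). There are three cases.

1. Suppose $e(p),e(q)\ge m$. Normality gives $x(tp,m)=x(p,m/t)\le x(p,m)$ for $t\ge1$, so Lemma 11 applies. At equality, each bundle is affordable at both prices. The two bundles then coincide by regularity.
2. Suppose $e(p),e(q)\le m$. Both bundles have utility $d$. So $p\cdot\hat x(p)\le p\cdot\hat x(q)$ and $q\cdot\hat x(q)\le q\cdot\hat x(p)$. Both inequalities are strict unless the bundles coincide. Add them.
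3. Otherwise, $e$ is finite and concave, hence continuous. So $e(o)=m$ at some interior point $o$ of the segment from $p$ to $q$. The first two cases cover the pairs $(p,o)$ and $(o,q)$. Both $p-o$ and $o-q$ are positive multiples of $p-q$, so we rescale the two inequalities and add them. ∎

Inferior goods alone can violate (AH) in a Fisher market. The next statement shows that our negative results can be blamed entirely on the limits.

**Proposition 13.** *Allow single-good buyers to have limits. Then Corollary 8, with $6k$ more limits, and the hardness in Theorem 7, with accuracy $10^{-8}/2$, hold for markets that satisfy (AH) once all limits are removed.*

*Proof.* In the markets of Section 4.2, raise every supply by 1. For each good $j$, add a buyer with utility $x_j$, budget $H=10^{10}$ and limit 1. In an $(\varepsilon/2)$-equilibrium we have $p_j\le2(H+b_j+44)/(b_j+1)<H$, so this buyer takes exactly one unit. Such prices are therefore an $\varepsilon$-equilibrium of the original market. The exact equilibria of the two markets coincide.

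Now remove all limits, and let $s_j$ be the original buyers' spending on $j$. The switch buyers who want $j$ have total budget at most 44. By Lemma 2, $s_j(tp)$ is piecewise linear in $t$, with $t\frac{d}{dt}s_j(tp)\le44/\delta\le H$. So the total demand $(H+s_j(tp))/(tp_j)$ is nonincreasing in $t$. Lemma 11, applied to total demand, gives (AH). ∎

Theorem 12 does not extend to spending constraint utilities, which depend on prices. Take one unit of one good, and one buyer with budget 4 and limit 2. Her utility per unit is 3 on her first dollar and 1 thereafter. She spends $2p/3$ for $p\le3/2$ and $\min\{2p-2,4\}$ for $p\ge3/2$. The positive equilibrium prices are exactly 2 and 4, so (AH) fails.

### 6.2 Market $\mathcal M_1$: Homothetic demands

**Theorem 14.** *Consider regular utilities and positive prices.*

1. *Every market in $\mathcal M_1$ with homothetic WGS utilities satisfies (AH).*
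2. *For every non-homothetic utility, there are supplies and earning limits under which one buyer with that utility, together with fixed buyers, violates (AH).*

*Proof.* Let $p$ be an equilibrium. Write $s$ for total spending, $E_j(q)=\min\{b_jq_j,c_j\}$, $r_j=p_j/q_j$ and $U_t=\{j:r_j>t\}$. Since $s(p)=E(p)$ and total spending is constant,
$$Z(q)\cdot(p-q)=\sum_j\big(s_j(q)-s_j(p)\big)r_j+\sum_j\big(E_j(p)-E_j(q)\big)(r_j-1). \tag{8}$$

For part 1, each term of the second sum is nonnegative. The first sum equals $\int_0^\infty(s_{U_t}(q)-s_{U_t}(p))\,dt$. Homotheticity gives $s(tq)=s(q)$, so the integrand is nonnegative by Lemma 1 applied to $p$ and $tq$.

Suppose (8) is zero. Then $E(q)=E(p)$. The integrand is a right-continuous step function, so it vanishes everywhere. The equality case of Lemma 1 at $t=r_j$ gives $s_j(p)\le s_j(q)$ for each $j$. Thus $s(q)=s(p)=E(q)$, and $q$ is an equilibrium.

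For part 2, give every good a fixed buyer. Non-homotheticity provides a budget, prices $p$ and a number $t>0$ with $\Delta=s(tp)-s(p)\ne0$. Set $c=s(p)$, and take supplies so large that $E=c$ at $p$ and near $tp$. Then $p$ is an equilibrium.

For small $\lambda>0$, define $q$ by $r_j=1/t-\lambda\Delta_j$. Expression (8) becomes $-\lambda\,(s(q)-s(p))\cdot\Delta$, which is negative by continuity. ∎

The Arrow–Hurwicz cut can even remove the only equilibrium of a market with normal WGS utilities. Take two goods with unit supplies and $c=(5,5)$. One buyer has utility $x_1\exp(x_2)$ and budget 5. The other has utility $(\sqrt{x_1}+\sqrt{x_2})^2$ and budget 4. Then
$$s_1(p)=\min\{p_2,5\}+\frac{4p_2}{p_1+p_2},\qquad s_2(p)=9-s_1(p).$$
In equilibrium $s_1\le5$, which forces $4\le p_2<5$ and then $p_1>5$. So $s_1=5$, and the unique equilibrium is $p=(12,4)$. At $q=(35,5)$ we get $Z(q)\cdot(p-q)=-1/35$.

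## 7 Discussion

The ellipsoid algorithm of [10] for $\mathcal M_2$ cannot be extended to all WGS utilities unless every problem in PPAD is solvable in polynomial time. Our proof relies on strongly inferior goods. Cole and Fleischer [6] analyze tâtonnement under a quantitative bound on wealth effects. How much inferiority can $\mathcal M_2$ tolerate before it becomes hard?

For $\mathcal M_1$ with non-homothetic WGS utilities, and for $\mathcal M_2$ with spending constraint utilities, we have refuted (AH) but proved no computational lower bound. We leave open whether these markets can be solved in time polynomial in the input size and $\log(1/\varepsilon)$.
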